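\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ho}{h_{\rm opt}}
\newcommand{\hh}{\hat h_{\rm opt}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\allowdisplaybreaks

\begin{document}

\title[Rate optimal plug-in bandwidths]{A rate optimal adaptive plug-in bandwidth for the long run covariance of a functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel estimators of the long run covariance of a functional time series are commonly tuned with the plug-in bandwidth of Rice and Shang. The convergence rate stated for that bandwidth requires more than four moments, and a pilot bandwidth matched to the unknown decay of the autocovariances. We determine the minimax rate for estimating the asymptotically optimal bandwidth under weaker assumptions, which allow any moment order above two. We then propose a selector that needs no pilot bandwidth and attains this rate up to a power of $\log\log T$, where $T$ is the sample size, and we show that this power is the exact price of adaptation. Under exponential decay the same selector is minimax with no loss. The infinite dimensional obstacle is the trace of the long run covariance, whose bias is not controlled by the $L^2$ norms of the autocovariances. A Gaussian example shows that the usual plug-in rule can miss its stated rates for this reason. We remove the obstacle by smoothing only a set of leading principal components whose size grows with the lag.
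\end{abstract}

\maketitle

\section{Introduction}

Daily profiles of electricity demand, of air quality or of the price of an asset are examples of functional time series, that is, of sequences of dependent random curves. The sampling variability of the mean of such a sequence is described by its long run covariance function. An estimate of this function is therefore needed in two sample problems, change point analysis and tests of stationarity; see \cite{HK,HKR} for background. The standard estimate is a weighted sum of sample autocovariances, and its accuracy is governed by a bandwidth.

For vector valued series, the best known bandwidth rules are those of Andrews \cite{A}, Newey and West \cite{NW} and B\"uhlmann \cite{Bu}. They insert pilot estimates into the formula for the asymptotically optimal bandwidth. A nonparametric pilot has a bandwidth of its own, which Politis \cite{P} selects by comparing individual sample autocorrelations with a threshold of order $(\log T/T)^{1/2}$, where $T$ is the sample size. Recent work on other criteria includes \cite{HH,KF}. For functional data, Horv\'ath et al.\ \cite{HRW} and Zhu and Politis \cite{ZP} give rules of Politis's type for flat-top weight functions. Berkes et al.\ \cite{BHR} and van Delft \cite{vD} develop the asymptotic theory of kernel estimators, and Kartsioukas et al.\ \cite{KSH} obtain minimax rates for the spectral density operator when fourth moments exist.

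The work closest to ours is that of Rice and Shang \cite{RS}, who introduced the plug-in rule for functional data and weight functions of finite order $q$. (We refer throughout to the arXiv version of that paper.) They assume more than four moments, approximability by $m$-dependent sequences at a rate $m^{-\rho}$ with $\rho>4$, and summability of $|\ell|^{q+r}\|\gamma_\ell\|$ for some $r\ge q$, where $\gamma_\ell$ is the autocovariance function at lag $\ell$. The best relative error offered by their main theorem is $T^{-r/(2q+2r+1)}$, and the pilot that gives it depends on $r$. This leaves open what the best possible rate is, whether it can be reached without knowing $r$, and how many moments it requires. Lower bounds of this kind go back to Hall and Marron \cite{HM} in density estimation, but we know of none for the present problem.

This paper answers the three questions. With $p$ moments and $s=\max\{q+r,\rho-1/2\}$, we show that the minimax relative error is
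\[
T^{-(s-q)/(2s+1)}+T^{-(1-2/p)},
\]
provided that $p\ge4$ and $\rho>3/2$, or that $2<p<4$ and $\rho>q+3/2$. One selector, which uses none of $p$, $\rho$ and $r$, attains this rate with $T$ replaced by $T/\log\log T$ in the first term. No selector can improve on the iterated logarithm, except for a null set of values of $s$. These results need a new pilot for the trace of the long run covariance. Indeed, we show that with the usual pilot Theorems 2.1 and 2.2 of \cite{RS} do not hold in the generality stated there.

Several of our tools are borrowed. The pilots use block thresholding, which comes from wavelet regression \cite{Cai}. The moment bounds adapt the coupling and $m$-dependence arguments of Wu \cite{Wu} and Liu and Wu \cite{LW}. That adaptation has a price was discovered by Lepski \cite{Le}; Cai and Low \cite{CL} showed that the picture changes when errors are measured in probability; and an iterated logarithm arises from a search over dyadic scales in Spokoiny \cite{Sp}. Splitting a trace into a leading subspace and a remainder of small variance is an idea from randomized linear algebra \cite{MMMW}.

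Section \ref{main} describes the selector and states the upper and lower bounds. Section \ref{example} compares it with the usual rule in a Gaussian example. All proofs are in Section \ref{proofs}.

\section{Statement of method and main results}\label{main}

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary sequence in $L^2[0,1]$ and put $Y_t=X_t-EX_0$. We write $\|\cdot\|$ for the norms of $L^2[0,1]$ and $L^2[0,1]^2$, $\|Z\|_p=(E\|Z\|^p)^{1/p}$, and $(x\otimes y)(u,v)=x(u)y(v)$. Elements of $L^2[0,1]^2$ are identified with integral operators. Then $\|\cdot\|$ is the Hilbert--Schmidt norm, and $\|\cdot\|_{\tr}$ denotes the trace norm. Let
\[
\gamma_\ell=E(Y_0\otimes Y_\ell),\qquad C=\sum_{\ell\in\mathbb Z}\gamma_\ell,\qquad C^{(q)}=\sum_{\ell\in\mathbb Z}|\ell|^q\gamma_\ell ,
\]
so that $\tr C=\sum_\ell E\langle Y_0,Y_\ell\rangle=\int C(u,u)\,du$. Given $X_1,\dots,X_T$, the kernel estimator of $C$ is
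\[
\hat C_h=\sum_{|\ell|<T}W_q(\ell/h)\hat\gamma_\ell,\qquad
\hat\gamma_\ell=\frac1T\sum_{t=1}^{T-\ell}(X_t-\bar X)\otimes(X_{t+\ell}-\bar X),\quad \hat\gamma_{-\ell}=\hat\gamma_\ell^*\quad(\ell\ge0).
\]
The weight function $W_q$ is even, has compact support on which it is continuous, and has order $q\ge1$: $W_q(0)=1$, and $w=\lim_{x\to0}|x|^{-q}(1-W_q(x))$ is finite and nonzero. Under the conditions of \cite{BHR}, the leading part of $E\|\hat C_h-C\|^2$ is
\begin{equation}\label{amsne}
\frac hT\big(\|C\|^2+(\tr C)^2\big)\int W_q^2+h^{-2q}w^2\|C^{(q)}\|^2 .
\end{equation}
Our target is the minimizer of this expression,
\begin{equation}\label{hopt}
\ho=T^{1/(2q+1)}\Phi\big(\|C^{(q)}\|,\|C\|,\tr C\big),\qquad
\Phi(x,y,z)=\left(\frac{2qw^2x^2}{(y^2+z^2)\int W_q^2}\right)^{1/(2q+1)} .
\end{equation}
The constant $2qw^2$ is written as $q$ in \cite{RS}; it cancels from all relative errors. Since \eqref{hopt} involves only second moments, it defines $\ho$ even when fourth moments are infinite.

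For $T\ge16$, let $J$ be the largest integer with $4^J\le T/4$, and set
\[
I_j=\{\ell\in\mathbb Z:2^j\le\ell<2^{j+1}\},\qquad\sigma_j=(2^j/T)^{1/2},\qquad j_0=\lceil\log_2\log T\rceil .
\]

\noindent{\it Adaptive plug-in method:}
\begin{enumerate}
\item For $0\le j\le J$ and $\nu\in\{0,q\}$, compute the block sums
\[
\hat B_j^{(\nu)}=\sum_{\ell\in I_j}(\ell/2^{j+1})^\nu(\hat\gamma_\ell+\hat\gamma_{-\ell}).
\]
\item With $\hat\Gamma=\sum_{|\ell|\le\log T}|\tr\hat\gamma_\ell|$ and $\lambda_j=4\hat\Gamma\sigma_j\sqrt{\log\max\{1,j-j_0\}}$, shrink them to
\begin{equation}\label{shrink}
\tilde B_j^{(\nu)}=\big(1-\lambda_j/\|\hat B_j^{(\nu)}\|\big)_+\hat B_j^{(\nu)},
\end{equation}
a zero block being left at zero. The pilots for $C$ and $C^{(q)}$ are
\[
\tilde C=\hat\gamma_0+\sum_{j=0}^J\tilde B_j^{(0)},\qquad\tilde C^{(q)}=\sum_{j=0}^J2^{(j+1)q}\tilde B_j^{(q)} .
\]
\item Let $\Pi_j$ be the orthogonal projection on the $4^j$ leading eigenfunctions of the sample covariance operator of the first $\lfloor T/4\rfloor$ curves, with ties broken by a measurable rule based on these curves. Put $Q_j=I-\Pi_j$, and let $\check B_j$ be the statistic $\hat B_j^{(0)}$ computed from the last $\lfloor T/2\rfloor$ curves alone. The pilot for $\tr C$ is
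\[
\tilde{\mathfrak t}=\tr\hat\gamma_0+\sum_{j=0}^J\Big\{\tr\big(\Pi_j\tilde B_j^{(0)}\big)+\tr\big(Q_j\check B_j\big)\Big\}.
\]
\item Take $\hh=T^{1/(2q+1)}\Phi(\|\tilde C^{(q)}\|,\|\tilde C\|,\tilde{\mathfrak t})$, or $\hh=1$ if this is zero or undefined.
\end{enumerate}
We also consider a version with a prescribed pilot bandwidth $h_1$. It is denoted by $\hh(h_1)$, and is obtained by replacing \eqref{shrink} with $\tilde B_j^{(\nu)}=\hat B_j^{(\nu)}1\{2^j\le h_1\}$.

The reason for Step 3 is as follows. On the range of $\Pi_j$, a trace is at most $2^j$ times a Hilbert--Schmidt norm, and a factor $2^{jq}$ is already being paid to estimate $C^{(q)}$. On the orthogonal complement the covariance operator has a small Hilbert--Schmidt norm. There the sample traces vary so little that all lags up to order $\sqrt T$ can be summed without smoothing.

The assumptions involve a constant $M\ge1$.

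\begin{assumption}\label{as-dep}
$X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $g$ and independent, identically distributed $\epsilon_t$, and the following hold.
\begin{itemize}
\item $\|Y_0\|_p\le M$ and $\|X_0-X_{0,m}\|_p\le Mm^{-\rho}$ for $m\ge1$. Here $X_{t,m}$ is obtained from $X_t$ by replacing $\epsilon_{t-m},\epsilon_{t-m-1},\dots$ with independent copies.
\item Either $p\ge4$ and $\rho>3/2$, or $2<p<4$ and $\rho>q+3/2$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as-r}
$\sum_\ell(1+|\ell|)^{q+r}\|\gamma_\ell\|\le M$, where $r\ge0$ and
\[
s:=\max\{q+r,\rho-1/2\}>q .
\]
\end{assumption}

Let $\cP=\cP(p,\rho,r,M)$ be the class of processes that satisfy both assumptions and
\begin{equation}\label{nondeg}
\|C\|\ge1/M,\qquad\|C^{(q)}\|\ge1/M .
\end{equation}
A relative error makes sense only if $C$ and $C^{(q)}$ are nonzero. Every such process that satisfies Assumptions 2.1 and 2.2 of \cite{RS} belongs to $\cP(4,\rho,r,M)$ for some $M$. We say that $Z_T=O_P(a_T)$ uniformly over a class if $\lim_{K\to\infty}\limsup_{T}\sup P(|Z_T|>Ka_T)=0$, where the supremum is over the class. Put
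\[
\beta=\frac{s-q}{2s+1},\qquad\tau=\min\Big\{\frac12,1-\frac2p\Big\}.
\]

\begin{theorem}\label{th-1}
The following hold uniformly over $\cP$.

{\rm(a)} The adaptive selector satisfies
\[
\hh=\ho\left(1+O_P\left(\Big(\frac{\log\log T}T\Big)^{\beta}+T^{-\tau}\right)\right).
\]

{\rm(b)} If $h_1=AT^\kappa$ with $A>0$ and $0<\kappa<1/(2q+1)$, then
\[
\hh(h_1)=\ho\big(1+O_P(T^{-\min\{1/2-\kappa(q+1/2),\,\kappa(s-q),\,\tau\}})\big).
\]
In particular, $\kappa=1/(2s+1)$ gives the relative error $O_P(T^{-\beta}+T^{-\tau})$.
\end{theorem}

For $p\ge4$ the term $T^{-\tau}$ is negligible. Part (b) then has the form of Theorem 2.1 of \cite{RS}, with $\max\{r,\rho-q-1/2\}$ in place of $\min\{r,q_1\}$, where $q_1$ is the order of their pilot weight function. As an illustration, take $q=r=1$, for which the rate in \cite{RS} is $T^{-1/5}$. Under the same assumptions $\beta=1/2-3/(4\rho)>5/16$, so the adaptive selector has relative error $o_P(T^{-5/16})$. This gain in the exponent comes from the covariance decay that is implicit in Assumption \ref{as-dep}; see Lemma \ref{lem-cov}. The rate $T^{-1/5}$ itself is attained, adaptively, with only $p=5/2$ moments and $\rho>5/2$.

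The same selector also adapts to exponential decay.

\begin{assumption}\label{as-e}
$\|\gamma_\ell\|\le Me^{-d|\ell|}$ for all $\ell$, where $d>0$.
\end{assumption}

Let $\cG=\cG(p,\rho,d,M)$ be the class defined by Assumptions \ref{as-dep} and \ref{as-e} and by \eqref{nondeg}.

\begin{theorem}\label{th-2}
Uniformly over $\cG$,
\[
\hh=\ho\big(1+O_P(T^{-1/2}\log^{q+1/2}T+T^{-\tau})\big).
\]
\end{theorem}

For $p\ge4$ this is the rate stated in Theorem 2.2 of \cite{RS}, where the pilot depends on $d$. The next theorem shows that every term in the optimized rates above is necessary. A selector is any positive measurable function $\tilde h$ of $X_1,\dots,X_T$.

\begin{theorem}\label{th-3}
Let $M$ be sufficiently large, depending on the other parameters of the class. There is $c>0$ for which the following hold.

{\rm(a)} With the infimum taken over all selectors,
\[
\liminf_{T\to\infty}\inf_{\tilde h}\sup_{\cP}P\Big(\big|\tilde h/\ho-1\big|\ge c\,(T^{-\beta}+T^{-\tau})\Big)\ge\frac38 .
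\]
The same is true for $\cG$, with $T^{-1/2}\log^{q+1/2}T$ in place of $T^{-\beta}$.

{\rm(b)} For every sequence of selectors there is a Lebesgue null set $N\subset(q,\infty)$ such that, for each of these classes $\cP$ with $s\notin N$,
\[
\limsup_{T\to\infty}\sup_{\cP}P\left(\big|\tilde h/\ho-1\big|\ge c\Big(\frac{\log\log T}T\Big)^\beta\right)\ge\frac34 .
\]
\end{theorem}

An exceptional set is needed in (b), because $\hh(h_1)$ avoids the iterated logarithm at the value of $s$ for which it is tuned. Together, Theorems \ref{th-1} and \ref{th-3} also show that the rate $T^{-\beta}$ is attainable over $\cP$ if and only if $p\ge2/(1-\beta)$, a threshold that is always below four.

Finally, the accuracy of the bandwidth carries over to the covariance estimator.

\begin{corollary}\label{cor}
Suppose that $W_q$ is Lipschitz and $|W_q'(x)|\le c|x|^{q-1}$ almost everywhere, as for the Bartlett, Parzen and Tukey--Hanning weight functions. Let $\varepsilon_T$ be the rate in Theorem \ref{th-1}(a) or in Theorem \ref{th-2}. Then, uniformly over the corresponding class,
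\[
\|\hat C_{\hh}-\hat C_{\ho}\|=O_P\big(\varepsilon_TT^{-q/(2q+1)}\big).
\]
\end{corollary}

Here $T^{-q/(2q+1)}$ is the order of the square root of the minimum of \eqref{amsne}. All of these results are asymptotic: the constants in the method have not been tuned for small samples. We do not treat the range $2<p<4$, $\rho\le q+3/2$.

\section{An example}\label{example}

The rule of \cite{RS}, which we denote by $\hat h_{\rm RS}$, chooses a pilot weight function $W$ and a pilot bandwidth $h_1$. It inserts $\sum_\ell W(\ell/h_1)|\ell|^q\hat\gamma_\ell$ and $\sum_\ell W(\ell/h_1)\hat\gamma_\ell$ into \eqref{hopt} in place of $C^{(q)}$ and $C$. In particular, the pilot for the trace is the trace of the pilot.

Let $\{e_{k,i}:k\ge1,\ 1\le i\le4^k\}$ be orthonormal in $L^2[0,1]$, let the $\epsilon_{t,k,i}$ be independent standard normal variables, and define
\begin{equation}\label{ex}
X_t=\sum_{k\ge1}k^{-11/2}2^{-k}\sum_{i=1}^{4^k}(\epsilon_{t,k,i}+\epsilon_{t-k,k,i})e_{k,i}.
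\end{equation}
Then $\|X_0-X_{0,m}\|_2^2=2\sum_{k\ge m}k^{-11}$. All moments of a Gaussian element are comparable, so Assumption \ref{as-dep} holds with $\rho=5$ for every $p\ge4$. For $\ell\ge1$ we have $\gamma_\ell=\ell^{-11}4^{-\ell}\sum_ie_{\ell,i}\otimes e_{\ell,i}$, and hence
\[
\|\gamma_\ell\|=\ell^{-11}2^{-\ell},\qquad\tr\gamma_\ell=\ell^{-11}.
\]
Thus the process satisfies Assumptions 2.1--2.3 of \cite{RS}, for every $r$, although its traces decay only polynomially.

\begin{proposition}\label{prop}
Consider \eqref{ex} with $q=1$. Suppose that $W$ vanishes outside $[-1,1]$ and that $0\le1-W(x)\le c'x^{12}$ for some $c'$. If $h_1\to\infty$ and $h_1=O(T^{1/27})$, then for some $c>0$
\[
P\big(\hat h_{\rm RS}/\ho-1\ge ch_1^{-10}\big)\to1 .
\]
\end{proposition}

For $W(x)=(1-x^{12})_+$, $r=12$ and $h_1=T^{1/27}$, Theorem 2.1 of \cite{RS} states the rate $T^{-12/27}$, whereas the error is at least of order $T^{-10/27}$. For a trapezoidal flat-top $W$ and $h_1=A\log T$, Theorem 2.2 there states the rate $T^{-1/2}\log^{3/2}T$, whereas the error is at least of order $(\log T)^{-10}$. The step that fails is the bound for the bias of the trace in Lemmas 4.1 and 4.3 of \cite{RS}, which needs a decay condition on $\tr\gamma_\ell$ as well as on $\|\gamma_\ell\|$. By Theorem \ref{th-2}, $\hh$ does attain $T^{-1/2}\log^{3/2}T$ for this process.

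\section{Proofs}\label{proofs}

The letter $c$ denotes positive constants that may change from line to line. They depend on the parameters of the class and of the method, but not on $T$, on $j$ or on the particular process. In the upper bounds we may assume that $p\le4$, so that $\tau=1-2/p$. All lemmas about $X_t$ hold uniformly over $\cP$ and over $\cG$.

Let $\cF_k=\sigma(\epsilon_i:i\le k)$ and $\cD_k=E(\cdot|\cF_k)-E(\cdot|\cF_{k-1})$. For a function $Z$ of the innovations, $Z^{\{k\}}$ is obtained by replacing $\epsilon_k$ with an independent copy. Since $\cD_kZ=E(Z-Z^{\{k\}}|\cF_k)$, we have $\|\cD_kZ\|_a\le\|Z-Z^{\{k\}}\|_a$ for $a\ge1$. Burkholder's inequality \cite{Bur} states that martingale differences $d_k$ in a Hilbert space satisfy $\|\sum d_k\|_a\le c_a\|(\sum\|d_k\|^2)^{1/2}\|_a$ for $1<a<\infty$. It implies that
\begin{equation}\label{burk}
\Big\|\sum_kd_k\Big\|_a^{\min\{a,2\}}\le c\sum_k\|d_k\|_a^{\min\{a,2\}} .
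\end{equation}

For a centered Bernoulli shift $U_t=g_U(\epsilon_t,\epsilon_{t-1},\dots)$, put $\delta_i(U)=\|U_i-U_i^{\{0\}}\|_p$, which is zero for $i<0$, and $\Delta(U)=\sum_i\delta_i(U)$. As $X_{i,i}$ does not involve $\epsilon_0$, we have $\delta_i(Y)\le2Mi^{-\rho}$ for $i\ge1$. Hence $\Delta(Y)\le c$. The first lemma is a Hilbert space form of bounds in \cite{LW}.

\begin{lemma}\label{lem-mom}
Let $U$ and $V$ be centered Bernoulli shifts in $L^2[0,1]$ with finite $p$th moments.

{\rm(a)} If $A_t$ are finitely many deterministic bounded linear maps into a Hilbert space, then $\|\sum_tA_tU_t\|_p\le c\Delta(U)(\sum_t\|A_t\|_{\rm op}^2)^{1/2}$.

{\rm(b)} Let $\mathsf b$ be a bilinear map into a Hilbert space with $\|\mathsf b(x,y)\|\le\|x\|\|y\|$. Let $|a_\ell|\le1$, with at most $H$ of the $a_\ell$ nonzero. Then $S=\sum_{t,u=1}^Ta_{u-t}\mathsf b(U_t,V_u)$ satisfies
\[
\|S-ES\|_{p/2}\le cT^{1-\tau}H^{1/2}\Delta(U)\Delta(V).
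\]
\end{lemma}

\begin{proof}
For (a), write the sum as $\sum_{i\ge0}\sum_tA_t\cD_{t-i}U_t$ and apply \eqref{burk} to each inner sum. For (b), note that
\[
S-S^{\{k\}}=\sum_t\mathsf b\Big(U_t-U_t^{\{k\}},\sum_ua_{u-t}V_u\Big)+\sum_u\mathsf b\Big(\sum_ta_{u-t}U_t^{\{k\}},V_u-V_u^{\{k\}}\Big).
\]
By the Cauchy--Schwarz inequality and (a),
\[
\|\cD_kS\|_{p/2}\le x_k:=cH^{1/2}\sum_{t=1}^T\{\delta_{t-k}(U)\Delta(V)+\delta_{t-k}(V)\Delta(U)\}.
\]
With $x=2cH^{1/2}\Delta(U)\Delta(V)$ we have $\sup_kx_k\le x$ and $\sum_kx_k\le Tx$, so $\sum_kx_k^{p/2}\le Tx^{p/2}$. Now apply \eqref{burk} to $S-ES=\sum_{k\le T}\cD_kS$.
\end{proof}

Let $B_j^{(\nu)}$ be defined like $\hat B_j^{(\nu)}$, with $\gamma_\ell$ in place of $\hat\gamma_\ell$. Put $b_j=\sum_{\ell\in I_j}\|\gamma_\ell\|$, so that $\|B_j^{(\nu)}\|\le2b_j$, and put $\Gamma=\sum_\ell|\tr\gamma_\ell|$.

\begin{lemma}\label{lem-cov}
{\rm(a)} $\sum_{\ell\in I_j}\|\gamma_\ell\|_{\tr}\le c2^{-j(\rho-1/2)}$. Consequently $1/M\le\|C\|\le\tr C\le\Gamma\le c$, and $b_j\le c2^{-js}$ over $\cP$.

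{\rm(b)} For $0\le\ell<T$,
\[
\hat\gamma_\ell-\gamma_\ell=\frac1T\sum_{t=1}^{T-\ell}(Y_t\otimes Y_{t+\ell}-\gamma_\ell)+e_\ell,\qquad E\|e_\ell\|_{\tr}\le\frac cT,
\]
and $E\|\hat\gamma_\ell-\gamma_\ell\|+E|\tr(\hat\gamma_\ell-\gamma_\ell)|\le cT^{-\tau}$.
\end{lemma}

\begin{proof}
Let $\theta_i=\|\cD_0Y_i\|_2\le\delta_i(Y)$. Since $X_{0,m}$ is independent of $\cF_{-m}$,
\[
\sum_{i\ge m}\theta_i^2=\|E(Y_0|\cF_{-m})\|_2^2=\|E(X_0-X_{0,m}|\cF_{-m})\|_2^2\le M^2m^{-2\rho}.
\]
For $\ell\ge0$, orthogonality gives $\gamma_\ell=\sum_{i\ge0}E(\cD_{-i}Y_0\otimes\cD_{-i}Y_\ell)$, so $\|\gamma_\ell\|_{\tr}\le\sum_i\theta_i\theta_{i+\ell}$. By the Cauchy--Schwarz inequality, $\sum_{\ell\in I_j}\theta_{i+\ell}\le2^{j/2}M2^{-j\rho}$. This proves the first claim of (a). The others follow from \eqref{nondeg}, the nonnegative definiteness of $C$, and Assumption \ref{as-r}.

In (b),
\[
e_\ell=-\frac\ell T\gamma_\ell-\Big(\frac1T\sum_{t=1}^{T-\ell}Y_t\Big)\otimes\bar Y-\bar Y\otimes\Big(\frac1T\sum_{t=1}^{T-\ell}Y_{t+\ell}\Big)+\frac{T-\ell}T\bar Y\otimes\bar Y .
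\]
By (a), $\ell\|\gamma_\ell\|_{\tr}\le c$. By Lemma \ref{lem-mom}(a), each average here has $\|\cdot\|_2$ norm at most $cT^{-1/2}$. This bounds $e_\ell$. The last claim follows from Lemma \ref{lem-mom}(b) with $H=1$, applied to the tensor product and to the inner product.
\end{proof}

We next decompose the error over one block of lags. Put
\[
\vartheta=\frac{2\rho-1}{2\rho+1}\in\Big(\frac12,1\Big),\qquad z_j=T^{-\tau}2^{j(3/2-\rho)}1\{p<4\}.
\]
Since $\rho>q+3/2$ when $p<4$,
\begin{equation}\label{zsum}
\sum_{j\ge0}2^{jq}z_j\le cT^{-\tau}.
\end{equation}

\begin{lemma}\label{lem-block}
Let $T\ge4$, $H=2^j\le\sqrt T$ and $D=\sum_{\ell\in I_j}a_\ell(\hat\gamma_\ell-\gamma_\ell)$, with deterministic $|a_\ell|\le1$.

{\rm(a)} $D=\xi+\eta+\zeta$, where $E\|\xi\|\le c\sigma_j$, $E\|\eta\|\le cT^{-1/2}$ and $E\|\zeta\|\le cz_j$.

{\rm(b)} For every deterministic orthogonal projection $Q$,
\[
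E|\tr(QD)|\le c\big(\sigma_j\|Q\gamma_0Q\|^\vartheta+T^{-\tau}H^{3/2-\rho}+H/T\big).
\]
\end{lemma}

\begin{proof}
For $j=0$ both parts follow from Lemma \ref{lem-cov}(b), with $\xi=0$. Let $j\ge1$, put $m=H/2$, and define $\tilde Y_t=E(Y_t|\epsilon_t,\dots,\epsilon_{t-m+1})=E(X_{t,m}|\cF_t)-EX_0$. Jensen's inequality gives $\|Y_0-\tilde Y_0\|_p\le Mm^{-\rho}$ and $\delta_i(\tilde Y)\le\delta_i(Y)$. Therefore $\delta_i(Y-\tilde Y)\le2\min\{\delta_i(Y),Mm^{-\rho}\}$, and
\[
\Delta(\tilde Y)\le c,\qquad\Delta(Y-\tilde Y)\le cH^{1-\rho}.
\]
The autocovariances $\tilde\gamma_k$ of $\tilde Y$ vanish for $|k|\ge m$, and satisfy $\|\tilde\gamma_k-\gamma_k\|_{\tr}\le cm^{-\rho}$. Hence
\begin{equation}\label{gtilde}
\tilde\Gamma:=\sum_k|\tr\tilde\gamma_k|\le\Gamma+cH^{1-\rho},\qquad
\sum_k\|Q\tilde\gamma_kQ\|\le\sum_k\|Q\gamma_kQ\|+cH^{1-\rho}.
\end{equation}

Set $a_\ell=0$ outside $I_j$ and $S(U,V)=\sum_{t,u=1}^Ta_{u-t}U_t\otimes V_u$. Define $\xi=S(\tilde Y,\tilde Y)/T$, which has mean zero. By Lemma \ref{lem-cov}(b), $D=\xi+R+e$, where $E\|e\|_{\tr}\le cH/T$ and $R$ is the centered version of $\{S(Y-\tilde Y,Y)+S(\tilde Y,Y-\tilde Y)\}/T$. Lemma \ref{lem-mom}(b), applied to $x\otimes y$ and to $\langle Qx,Qy\rangle$, gives
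\begin{equation}\label{R}
E\|R\|+E|\tr(QR)|\le cT^{-\tau}H^{3/2-\rho}.
\end{equation}
Take $(\eta,\zeta)=(e+R,0)$ if $p=4$, and $(\eta,\zeta)=(e,R)$ if $p<4$. These satisfy the bounds in (a).

To treat $\xi$, let $u-t\in I_j$ and $u'-t'\in I_j$. We claim that
\begin{align}
E\langle\tilde Y_t\otimes\tilde Y_u,\tilde Y_{t'}\otimes\tilde Y_{u'}\rangle&=\tr\tilde\gamma_{t'-t}\,\tr\tilde\gamma_{u'-u},\label{f1}\\
E\big[\langle Q\tilde Y_t,Q\tilde Y_u\rangle\langle Q\tilde Y_{t'},Q\tilde Y_{u'}\rangle\big]&=\langle Q\tilde\gamma_{t'-t}Q,Q\tilde\gamma_{u'-u}Q\rangle.\label{f2}
\end{align}
The expectations exist because $\|\tilde Y_t\|\|\tilde Y_u\|$ is a product of independent square integrable variables. By symmetry, let $t\le t'$. If $t'-t\ge m$, then $\tilde Y_t$ is independent of the other three variables, and both sides of each identity vanish. If $t'-t<m$, then $\min\{u,u'\}>t'+m$, so $(\tilde Y_t,\tilde Y_{t'})$ is independent of $(\tilde Y_u,\tilde Y_{u'})$. The two integrands equal $\langle\tilde Y_t,\tilde Y_{t'}\rangle\langle\tilde Y_u,\tilde Y_{u'}\rangle$ and $\langle Q\tilde Y_t\otimes Q\tilde Y_{t'},Q\tilde Y_u\otimes Q\tilde Y_{u'}\rangle$, and the claim follows.

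For $F\subset\{1,\dots,T\}$, put $S_F=\sum_{t\in F}\sum_{u=1}^Ta_{u-t}\tilde Y_t\otimes\tilde Y_u$. This sum has at most $|F|H$ nonzero terms, so \eqref{f1} gives
\begin{equation}\label{var}
E\|S_F\|^2\le|F|H\tilde\Gamma^2 .
\end{equation}
This completes (a). In the same way, \eqref{f2} gives $E|\tr(Q\xi)|\le\sigma_j\sum_k\|Q\tilde\gamma_kQ\|$. In view of \eqref{gtilde}, \eqref{R} and $\sigma_jH^{1-\rho}\le T^{-\tau}H^{3/2-\rho}$, part (b) will follow from
\begin{equation}\label{interp}
\sum_k\|Q\gamma_kQ\|\le c\chi^\vartheta,\qquad\chi=\|Q\gamma_0Q\|\le M^2 .
\end{equation}
If $Y'$ is an independent copy of $Y$, then the Cauchy--Schwarz inequality and stationarity yield
\[
\|Q\gamma_kQ\|^2=E\big[\langle QY_0,QY_0'\rangle\langle QY_k,QY_k'\rangle\big]\le E\langle QY_0,QY_0'\rangle^2=\chi^2 .
\]
This settles the case $\chi=0$. Otherwise, use this bound for $|k|\le L$ and Lemma \ref{lem-cov}(a) for $|k|>L$. The sum in \eqref{interp} is then at most $c(L\chi+L^{1/2-\rho})$ for any $L\ge1$. The choice $L=(M^2/\chi)^{1/(\rho+1/2)}$ proves \eqref{interp}.
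\end{proof}

\begin{lemma}\label{lem-tail}
For all sufficiently large $T$, all $j$ with $j_0+2\le j\le J$, and $k=j-j_0$, the terms constructed in Lemma \ref{lem-block} satisfy
\[
P\Big(\|\xi+\eta\|>\Gamma\sigma_j\big(\tfrac32\sqrt{\log k}+3\big)\Big)\le2k^{-1.1}+c(\log T)^{-2}+c2^{-j/2}.
\]
\end{lemma}

\begin{proof}
Recall that $\Gamma\ge1/M$. By Markov's inequality, $P(\|\eta\|>\Gamma\sigma_j)\le c2^{-j/2}$.

Let $L=\lceil\log^2T\rceil$. Divide $\{1,\dots,T\}$ into consecutive intervals whose lengths are alternately $LH$ and $3H$, starting with a long one; the last interval may be incomplete. The union $F_0$ of the short intervals has at most $3T/L$ points. By \eqref{var},
\[
P\big(\|S_{F_0}\|>\Gamma\sqrt{TH}\big)\le c(\log T)^{-2}.
\]
Let $Z_1,Z_2,\dots$ be the sums $S_F$ over the long intervals. The terms with first index $t$ involve only $\epsilon_i$ with $t-m<i<t+2H$. So the $Z_i$ are independent. They are centered, there are at most $T/H$ of them, and $\sum_iE\|Z_i\|^2\le TH\tilde\Gamma^2$.

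Suppose that $F$ is an interval with at most $m$ points, and put $V_t=\sum_{u=1}^Ta_{u-t}\tilde Y_u$. The families $(\tilde Y_t)_{t\in F}$ and $(V_t)_{t\in F}$ are independent. Apply Lemma \ref{lem-mom}(a) first conditionally on the second family, and then to each $V_t$. This gives $\|S_F\|_p\le c(\sum_{t\in F}\|V_t\|_p^2)^{1/2}\le cH$. A long interval is a union of at most $2L$ such intervals, so $\|Z_i\|_p\le cLH$. With $y=\sqrt{TH}/\log T$, and because $H\le\sqrt T$ and $p>2$,
\[
y^{-p}\sum_iE\|Z_i\|^p\le c(H/T)^{p/2-1}\log^{3p}T\le c(\log T)^{-2}.
\]
Let $Z_i'=Z_i1\{\|Z_i\|\le y\}$. It follows that $Z_i=Z_i'$ for all $i$, outside an event of probability at most $c(\log T)^{-2}$. Moreover, for large $T$,
\[
\Big\|\sum_iEZ_i'\Big\|\le y^{1-p}\sum_iE\|Z_i\|^p\le\Gamma\sqrt{TH}.
\]

We now use Bernstein's inequality in Hilbert space, a consequence of Theorem 3.4 of \cite{Pi}. If independent centered elements have norms at most $a$, and the sum of their second moments is at most $v$, then their sum exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2v+2ax/3)\}$. Taking $a=2y$, $v=TH\tilde\Gamma^2$ and $x=\frac32\Gamma\sqrt{TH\log k}$, we get
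\[
P\Big(\Big\|\sum_i(Z_i'-EZ_i')\Big\|>x\Big)\le2\exp\left\{-\frac{\frac94\Gamma^2\log k}{2\tilde\Gamma^2+2\Gamma\sqrt{\log k}/\log T}\right\}.
\]
Here $k\le\log T$, and \eqref{gtilde} with $H\ge\log T$ gives $\tilde\Gamma\le\Gamma(1+o(1))$. Since $9/8>1.1$, the right side is at most $2k^{-1.1}$ for large $T$. As $T\xi=S_{F_0}+\sum_iZ_i$, the lemma follows by adding the bounds.
\end{proof}

The next lemma reduces the error of the trace pilot to Hilbert--Schmidt errors. It holds for either definition of $\tilde B_j^{(0)}$.

\begin{lemma}\label{lem-trace}
$\displaystyle|\tilde{\mathfrak t}-\tr C|\le\sum_{j=0}^J2^j\|\tilde B_j^{(0)}-B_j^{(0)}\|+O_P(T^{-\tau})$.
\end{lemma}

\begin{proof}
Omitting the superscript $(0)$, we have
\[
\tilde{\mathfrak t}-\tr C=\tr(\hat\gamma_0-\gamma_0)-\sum_{j>J}\tr B_j+\sum_{j=0}^J\tr\big(\Pi_j(\tilde B_j-B_j)\big)+\sum_{j=0}^J\tr\big(Q_j(\check B_j-B_j)\big).
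\]
By Lemma \ref{lem-cov}, the first term is $O_P(T^{-\tau})$ and the second is at most $c2^{-J(\rho-1/2)}\le cT^{-1/2}$ in absolute value. Since $\|\Pi_j\|=2^j$, the third is bounded by the sum in the statement. It remains to treat the fourth.

Let $n=\lfloor T/4\rfloor$. Replace the sequence $(\epsilon_i)_{i\le n}$ with an independent copy, and denote the resulting curves and statistics by $X_t'$ and $\check B_j'$. Then $\check B_j'$ has the law of $\check B_j$ and is independent of $Q_j$. For $t>T/2$ we have $\|X_t-X_t'\|_2\le cT^{-\rho}$. So each sample autocovariance of the last $\lfloor T/2\rfloor$ curves changes by at most $cT^{-\rho}$ in expected trace norm, and
\[
\sum_{j=0}^JE\|\check B_j-\check B_j'\|_{\tr}\le cT^{1/2-\rho}\le cT^{-1}.
\]
We may therefore replace $\check B_j$ with $\check B_j'$.

Let $G$ be the sample covariance operator of $X_1,\dots,X_n$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Then
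\[
\|Q_jGQ_j\|^2=\sum_{i>4^j}\mu_i^2\le\mu_{4^j}\tr G\le4^{-j}(\tr G)^2 .
\]
Together with Lemma \ref{lem-cov}(b), this gives $E\|Q_j\gamma_0Q_j\|\le c(2^{-j}+T^{-\tau})$. Apply Lemma \ref{lem-block}(b) conditionally on $Q_j$, with sample size $\lfloor T/2\rfloor\ge4^J$, and then use Jensen's inequality:
\begin{align*}
\sum_{j=0}^JE\big|\tr\big(Q_j(\check B_j'-B_j)\big)\big|
&\le c\sum_{j=0}^J\Big\{\sigma_j\big(2^{-j\vartheta}+T^{-\tau\vartheta}\big)+T^{-\tau}2^{j(3/2-\rho)}+\frac{2^j}T\Big\}\\
&\le c\big(T^{-1/2}+T^{-1/4-\tau/2}+T^{-\tau}\big).
\end{align*}
The second line uses $\vartheta>1/2$, $\rho>3/2$ and $2^J\le\sqrt T$. Since $\tau\le1/2$, the bound is at most $cT^{-\tau}$.
\end{proof}

Define the total error
\[
\cE=\sum_{\nu\in\{0,q\}}\sum_{j=0}^J2^{jq}\|\tilde B_j^{(\nu)}-B_j^{(\nu)}\|+\sum_{j>J}2^{jq}b_j .
\]
Because $q\ge1$, Lemmas \ref{lem-cov} and \ref{lem-trace} show that
\[
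\|\tilde C^{(q)}-C^{(q)}\|+\|\tilde C-C\|+|\tilde{\mathfrak t}-\tr C|\le c\,\cE+O_P(T^{-\tau}).
\]
The three arguments of $\Phi$ in \eqref{hopt} stay in a compact subset of $(0,\infty)^3$, and $\log\Phi$ is Lipschitz on a neighborhood of this set. Hence, for either selector and any $\varepsilon_T\to0$,
\begin{equation}\label{reduce}
\cE=O_P(\varepsilon_T)\quad\Longrightarrow\quad\text{the relative error of the selector is }O_P(\varepsilon_T+T^{-\tau}).
\end{equation}

\begin{lemma}\label{lem-oracle}
For the blocks \eqref{shrink}, $\cE=O_P(T^{-\tau}+T^{-1/2}\log^{q+1/2}T+\Omega_T)$, where $\Omega_T$ is the supremum over the class of
\[
\sum_{j_0<j\le J}2^{jq}\min\big\{b_j,\sigma_j\sqrt{\log(j-j_0)}\big\}+\sum_{j>J}2^{jq}b_j .
\]
\end{lemma}

\begin{proof}
Adding adjoints in Lemma \ref{lem-block}(a), write $\hat B_j^{(\nu)}-B_j^{(\nu)}=N_{j,\nu}+R_{j,\nu}$, where $N_{j,\nu}=(\xi+\eta)+(\xi+\eta)^*$ and $R_{j,\nu}=\zeta+\zeta^*$. Fix an integer $K$ with $\sqrt{\log K}\ge12$. Let $\mathcal A_K$ be the event that $\frac78\Gamma\le\hat\Gamma\le\frac54\Gamma$ and that
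\[
\|N_{j,\nu}\|\le\tfrac72\Gamma\sigma_j\sqrt{\log(j-j_0)}\qquad\text{for all }j_0+K<j\le J,\ \nu\in\{0,q\}.
\]
By Lemma \ref{lem-cov}, $E|\hat\Gamma-\Gamma|\le cT^{-\tau}\log T+c(\log T)^{1/2-\rho}\to0$. Summing the bounds of Lemma \ref{lem-tail} over at most $\log T$ values of $j>j_0+K$ therefore gives
\begin{equation}\label{good}
P(\mathcal A_K^c)\le cK^{-0.1}+o(1).
\end{equation}

We work on $\mathcal A_K$ and omit $\nu$. The map \eqref{shrink} moves a block by at most $\lambda_j$, so for every $j$
\begin{equation}\label{soft}
\|\tilde B_j-B_j\|\le\lambda_j+\|N_j\|+\|R_j\|.
\end{equation}
If $j>j_0+K$, then $\|N_j\|\le\lambda_j$, and so $\|\tilde B_j\|=(\|\hat B_j\|-\lambda_j)_+\le\|B_j\|+\|R_j\|$. Combining this with \eqref{soft},
\[
\|\tilde B_j-B_j\|\le2\min\{\|B_j\|,\lambda_j\}+\|R_j\|\qquad(j>j_0+K).
\]
Use this bound for $j>j_0+K$, and \eqref{soft} for the remaining $j$. By Lemma \ref{lem-block}(a) and \eqref{zsum},
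\[
E(\cE1_{\mathcal A_K})\le c\sqrt{\log K}\sum_{j\le j_0+K}2^{jq}\sigma_j+c\,\Omega_T+cT^{-\tau}.
\]
For fixed $K$ the first term is $O(T^{-1/2}\log^{q+1/2}T)$. Since $K$ can be taken arbitrarily large, Markov's inequality and \eqref{good} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
For (a), use $b_j\le c2^{-js}$ and $\log(j-j_0)\le\log\log T$, and split the first sum in $\Omega_T$ at $2^j=H_*:=(T/\log\log T)^{1/(2s+1)}$. This gives
\[
\Omega_T\le cH_*^{q+1/2}\Big(\frac{\log\log T}T\Big)^{1/2}+cH_*^{q-s}+cT^{-(s-q)/2}\le c\Big(\frac{\log\log T}T\Big)^\beta .
\]
As $\beta<1/2$, the claim follows from Lemma \ref{lem-oracle} and \eqref{reduce}.

For (b), $h_1\le2^J$ when $T$ is large. By Lemma \ref{lem-block}(a) and \eqref{zsum},
\[
E\cE\le c\sum_{2^j\le h_1}2^{jq}(\sigma_j+z_j)+c\sum_{2^j>h_1}2^{jq}b_j\le c\big(h_1^{q+1/2}T^{-1/2}+T^{-\tau}+h_1^{q-s}\big),
\]
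and \eqref{reduce} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
Choose an integer $K\ge1$ with $d2^K\ge2$. For large $T$ we have $J>j_0+K$. The terms of $\Omega_T$ with $j\le j_0+K$ contribute at most $cT^{-1/2}\log^{q+1/2}T$. For $j>j_0+K$ we have $d2^{j-1}\ge\log T$, and so
\[
2^{jq}b_j\le M2^{j(q+1)}e^{-d2^j}\le MT^{-1}2^{j(q+1)}e^{-d2^{j-1}}.
\]
These terms sum to at most $c/T$. Now use Lemma \ref{lem-oracle} and \eqref{reduce}.
\end{proof}

For the lower bounds we use curves that are constant on $[0,1]$, so that all covariances are scalars. Let $\epsilon_t$ be independent standard normal variables, and let $P_{\delta,H}$ be the law of $X_1,\dots,X_T$ when
\[
X_t=\epsilon_t+\tfrac12\epsilon_{t-1}+\delta\sum_{k=H}^{2H-1}\epsilon_{t-k}.
\]
Write $P_0$ for the case $\delta=0$, in which $C=9/4$ and $C^{(q)}=1$. For a scalar process $P$ with $C,C^{(q)}>0$, \eqref{hopt} gives
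\[
\theta(P):=\log\frac{\ho(P)}{\ho(P_0)}=\frac2{2q+1}\Big(\log C^{(q)}-\log\frac{4C}9\Big).
\]

\begin{lemma}\label{lem-low}
Let $H\ge16$ be an integer and $0<x:=\delta H^{q+1}\le1/2$.

{\rm(a)} $x/(2q+1)\le\theta(P_{\delta,H})\le c_qx$, where $c_q$ depends only on $q$.

{\rm(b)} The Kullback--Leibler divergence satisfies ${\rm KL}(P_{\delta,H},P_0)\le288\,TH\delta^2$.

{\rm(c)} Let $M$ exceed a constant that does not depend on $\delta$ or $H$. Then $P_0$ belongs to $\cP$ and to $\cG$. The process $P_{\delta,H}$ belongs to $\cP$ if $\delta\le H^{-s-1}$, and to $\cG$ if $\delta\le\min\{H^{-\rho-1/2},e^{-2d(H-1)}\}$.
\end{lemma}

\begin{proof}
Note that $\delta H=x/H^q\le1/32$. If $\gamma_\ell^0$ are the autocovariances under $P_0$, then for $\ell\ge0$
\[
\gamma_\ell-\gamma_\ell^0=\delta1\{H\le\ell<2H\}+\tfrac\delta21\{H\le\ell+1<2H\}+\delta^2(H-\ell)_+ .
\]
This difference lies in $[0,3\delta]$, is at least $\delta$ for $H\le\ell<2H$, and vanishes for $\ell\ge2H$. Thus $2x\le C^{(q)}-1\le12\cdot2^qx$. Also $C=(3/2+\delta H)^2$, so $0\le C-9/4\le4\delta H\le x/4$. Since $\log(1+2x)\ge x$, part (a) follows.

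Let $\Sigma$ and $\Sigma_0$ be the two $T\times T$ covariance matrices. Bounding by row sums, $\Sigma_0\ge I/4$ and $\|\Sigma-\Sigma_0\|_{\rm op}\le4\delta H\le1/8$. So the eigenvalues $\alpha_i$ of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$ lie in $[-1/2,1/2]$, and
\[
{\rm KL}(P_{\delta,H},P_0)=\frac12\sum_i\{\alpha_i-\log(1+\alpha_i)\}\le\frac12\sum_i\alpha_i^2\le8T\sum_\ell(\gamma_\ell-\gamma_\ell^0)^2\le288\,TH\delta^2 .
\]

For (c), $\|X_0\|_p$ is bounded and $C,C^{(q)}\ge1$. The norm $\|X_0-X_{0,m}\|_p$ is bounded for $m=1$, is at most $c\delta\sqrt H$ for $2\le m<2H$, and is zero for $m\ge2H$. So Assumption \ref{as-dep} holds if $\delta\le H^{-\rho-1/2}$. The bounds on $\gamma_\ell-\gamma_\ell^0$ give Assumption \ref{as-r} if $\delta\le H^{-q-r-1}$, and Assumption \ref{as-e} if $\delta\le e^{-2d(H-1)}$. Finally, $s+1=\max\{\rho+1/2,q+r+1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-3}]
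For (a) we use the standard two point argument. Suppose that $P$ and $P_0$ belong to the class, that their total variation distance is at most $1/4$, and that $0<|\theta(P)|\le1$. The events
\[
\{|\tilde h/\ho(P)-1|<|\theta(P)|/4\}\quad\text{and}\quad\{|\tilde h/\ho(P_0)-1|<|\theta(P)|/4\}
\]
are disjoint, because $|\log(1+y)|\le2|y|$ for $|y|\le1/2$. Hence, under one of the two laws, the relative error is at least $|\theta(P)|/4$ with probability at least $3/8$. By Pinsker's inequality and Lemma \ref{lem-low}(b), the total variation condition holds for $P_{\delta,H}$ when $TH\delta^2\le48^{-2}$. We make three choices of $P$, each for large $T$.

For $\cP$, take $H=\lceil T^{1/(2s+1)}\rceil$ and $\delta=H^{-s-1}/48$. Then $\theta(P_{\delta,H})$ is of order $T^{-\beta}$.

For $\cG$, take $H=\lceil\log T/(4d)\rceil$ and $\delta=(TH)^{-1/2}/48$. Lemma \ref{lem-low}(c) applies because $e^{-2d(H-1)}\ge T^{-1/2}$, and $\theta(P_{\delta,H})$ is of order $T^{-1/2}\log^{q+1/2}T$.

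The term $T^{-\tau}$ matters only if $p<4$. In that case let $P$ be the law of $X_t=\epsilon_t+\frac12\epsilon_{t-1}+\omega_t$, where the $\omega_t$ are independent of each other and of the $\epsilon_t$, equal $\pm T^{1/p}$ with probability $1/(8T)$ each, and are zero otherwise. This process satisfies $E|\omega_t|^p=1/4$ and $X_{0,m}=X_0$ for $m\ge2$, so it belongs to both classes when $M$ is large. With probability at least $3/4$ all of $\omega_1,\dots,\omega_T$ vanish, which gives the total variation condition. Moreover $C^{(q)}=1$ and $C=9/4+T^{-\tau}/4$, so $|\theta(P)|$ is of order $T^{-\tau}$. Taking the larger of the two bounds for each class proves (a).

For (b), fix a compact interval $\mathcal I\subset(q,\infty)$ and put $L=\log\log T$. For $s\in\mathcal I$ let
\[
H_s=\lceil(T/L)^{1/(2s+1)}\rceil,\qquad\delta_s=H_s^{-s-1}/48,\qquad P_s=P_{\delta_s,H_s},\qquad\psi_s=(L/T)^{(s-q)/(2s+1)} .
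\]
Then $\delta_sH_s^{q+1}/\psi_s\to1/48$ uniformly on $\mathcal I$. By Lemma \ref{lem-low}, for large $T$ and all $s\in\mathcal I$,
\[
c_1\psi_s\le\theta(P_s)\le c_2\psi_s\le1,\qquad{\rm KL}(P_s,P_0)\le L/8,
\]
where $c_1,c_2>0$ depend only on $q$. Also, $P_s$ belongs to each class $\cP$ with index $s$ and large $M$.

Let $A_s=\{|\tilde h/\ho(P_s)-1|<\theta(P_s)/4\}$. On this event,
\[
c_1\psi_s/2\le\log\{\tilde h/\ho(P_0)\}\le2c_2\psi_s .
\]
For a given sample, therefore, $A_s$ can occur only if $\log\psi_s$ lies in a certain interval of length $\log(4c_2/c_1)$. The derivative of $\log\psi_s$ in $s$ is $-(2q+1)(2s+1)^{-2}\log(T/L)$, so these $s$ form a set of measure at most $c_{\mathcal I}/\log T$. By Fubini's theorem,
\[
\int_{\mathcal I}P_0(A_s)\,ds\le c_{\mathcal I}/\log T .
\]
Thus $N_T=\{s\in\mathcal I:P_0(A_s)>(\log T)^{-1/2}\}$ has measure at most $c_{\mathcal I}(\log T)^{-1/2}$. By Fatou's lemma, almost every $s\in\mathcal I$ lies outside $N_T$ for infinitely many $T$. For such $s$ and $T$, the inequality ${\rm KL}(P_s,P_0)\ge P_s(A_s)\log\{1/P_0(A_s)\}-\log2$ gives
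\[
P_s(A_s)\le\frac{L/8+\log2}{L/2}=\frac14+o(1).
\]
This proves the bound in (b), with $c=c_1/4$, for almost every $s\in\mathcal I$. The exceptional set depends only on the sequence of selectors and on $\mathcal I$. Countably many intervals cover $(q,\infty)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The map $h\mapsto\hat C_h$ is locally Lipschitz, and for almost every $h$
\[
h\,\partial_h\hat C_h=-\sum_{\ell\ne0}(\ell/h)W_q'(\ell/h)\hat\gamma_\ell .
\]
The weights are bounded by $c|\ell/h|^q$ and vanish for $|\ell|>ch$. Uniformly over the class, $\ho$ is of exact order $T^{1/(2q+1)}=o(\sqrt T)$. For almost every $h\in[\ho/2,2\ho]$, Lemma \ref{lem-block}(a) and \eqref{zsum} therefore give
\[
E\|h\,\partial_h\hat C_h\|\le c\sum_{2^j\le ch}(2^j/h)^q(b_j+\sigma_j+z_j)\le c\big(h^{-q}+(h/T)^{1/2}\big)\le cT^{-q/(2q+1)} .
\]
Integrating with respect to $dh/h$, we obtain for fixed $K$ and large $T$
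\[
E\sup_{|h/\ho-1|\le K\varepsilon_T}\|\hat C_h-\hat C_{\ho}\|\le cK\varepsilon_TT^{-q/(2q+1)} .
\]
By Theorem \ref{th-1} or \ref{th-2}, $\hh$ lies in this range with probability arbitrarily close to one when $K$ and $T$ are large. Markov's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The process \eqref{ex} belongs to a class $\cG$ with $p=4$ and $\rho=5$. Apply Lemma \ref{lem-cov}(b) to lag zero, and Lemma \ref{lem-block}, with $Q=I$, to the blocks with $2^j\le h_1$. It follows that replacing $\hat\gamma_\ell$ with $\gamma_\ell$ changes the two pilots in norm, and the trace of the second pilot, by $O_P(h_1^{3/2}T^{-1/2})=O_P(h_1^{-12})$. After this replacement, the two pilots are within
\[
c'h_1^{-12}\sum_\ell|\ell|^{13}\|\gamma_\ell\|=O(h_1^{-12})
\]
of $C^{(1)}$ and $C$ in norm. The trace, however, falls short of $\tr C$ by
\[
\varpi=\sum_{\ell\ne0}\{1-W(\ell/h_1)\}|\ell|^{-11}\ge\sum_{|\ell|>h_1}|\ell|^{-11}\ge ch_1^{-10},
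\]
and $\varpi\to0$ by dominated convergence. The function $\log\Phi$ is smooth on $(0,\infty)^3$, with a strictly negative derivative in its third argument. Hence $\log(\hat h_{\rm RS}/\ho)=(c+o(1))\varpi+O_P(h_1^{-12})$ for some $c>0$, and the proposition follows.
\end{proof}

\end{document}
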